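# A Short Proof of the Equivalence of Invexity, Invariant Monotonicity and Preinvexity for Locally Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be locally Lipschitz on an open invex subset of a Banach space, let Assumptions A and C hold, and let $\eta$ be continuous in its second argument. Jabarootian and Zafarani proved that (strong) invexity of $f$, (strong) invariant monotonicity of its Clarke subdifferential and (strong) preinvexity of $f$ are then equivalent. We give a shorter proof, which passes directly from monotonicity to preinvexity and needs neither a nonsmooth mean value theorem nor integration. It uses only the first identity of Assumption C and keeps the same modulus in all three properties.

**Mathematics Subject Classifications.** 26B25, 49J52, 90C30

**Key words:** invex function, preinvex function, invariant monotonicity, Clarke subdifferential, Dini derivative

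## 1. Introduction

Convexity can be recognized from tangents, from monotonicity of the derivative, or from chords. When the difference $x-y$ is replaced by a map $\eta(x,y)$, these tests lead to three notions: the invexity of Hanson (1981), the invariant monotonicity of Yang et al. (2003), and the preinvexity studied by Weir and Mond (1988). For differentiable functions, Pini (1991) showed that preinvexity implies invexity, Mohan and Neogy (1995) obtained the converse under Assumption C, and Yang et al. (2003) linked these properties to invariant monotonicity of the gradient. Jabarootian and Zafarani (2006), cited below as [JZ], treated locally Lipschitz functions on Banach spaces. Their Theorem 3.2, which we take as their main theorem, says that on an open invex set the three notions coincide, and so do their strong versions, if Assumptions A and C hold and $\eta$ is continuous in its second argument. Liu and Yang (2009) extended some results of [JZ] to wider classes of functions.

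The proof in [JZ] consists of four implications. The two longest lead from monotonicity to invexity and from invexity to preinvexity. Together they use Lebourg's mean value theorem twice, both identities of Assumption C, and a further identity from Yang et al. (2005). They also lose half of the modulus. We know of no earlier simplification of this proof.

Here those two implications are replaced by one step. We move both ends of a segment towards a chosen point on it and observe that monotonicity prevents the weighted mean of the two values of $f$ from increasing. The complete proof consists of Lemma 2.1, Lemma 3.1 and the proof of Theorem 3.1. Sections 4 and 5 are not needed for it. They show that the same two lemmas give the companion results of [JZ] in which monotonicity is the hypothesis and Assumption C holds, and that the strict versions require a restriction.

## 2. Preliminaries

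Throughout, $X$ is a real Banach space with dual $X^*$, the set $K\subset X$ is non-empty and open, and $f:K\to\mathbb R$ is locally Lipschitz. The closed segment joining $x$ and $y$ is written $[x,y]$.

DEFINITION 2.1. For $x\in K$ and $v\in X$, the Clarke derivative and the Clarke subdifferential are

$$f^\circ(x;v)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}{t},\qquad \partial^cf(x)=\{\xi\in X^*:\ \xi\leqslant f^\circ(x;\cdot)\}.$$

The function $f^\circ(x;\cdot)$ is continuous and sublinear, so the Hahn–Banach theorem gives

$$f^\circ(x;v)=\max\{\langle\xi,v\rangle:\ \xi\in\partial^cf(x)\};\tag{2.1}$$

see Clarke (1983, Propositions 2.1.1 and 2.1.2). We quote nothing else from nonsmooth analysis. Taking $z=x$ in the definition shows that

$$\limsup_{h\downarrow0}\frac{f(x+hv)-f(x)}{h}\leqslant f^\circ(x;v).\tag{2.2}$$

For $g:[0,1]\to\mathbb R$ and $0<t\leqslant1$, we measure the rate of change of $g$ towards the left by

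$$Dg(t)=\limsup_{h\downarrow0}\frac{g(t-h)-g(t)}{h}.$$

The next lemma is an easy case of Dini's classical monotonicity criterion.

LEMMA 2.1. *If $g$ is continuous on $[0,1]$ and $Dg\leqslant0$ on $(0,1]$, then $g(0)\leqslant g(t)$ for all $t\in[0,1]$.*

*Proof.* Let $\varepsilon>0$. For each $t>0$ and all small $h>0$ we have $g(t-h)+\varepsilon(t-h)<g(t)+\varepsilon t$. Hence the continuous function $g(t)+\varepsilon t$ attains its minimum on $[0,1]$ at $0$. Now let $\varepsilon\downarrow0$. □

## 3. Invexity, Invariant Monotonicity and Preinvexity

This section contains the proof of the main theorem. From now on a map $\eta:K\times K\to X$ is fixed, and $K$ is *invex*, meaning that $[y,y+\eta(x,y)]\subset K$ for all $x,y\in K$. Every notion below refers to this $\eta$ and this $K$.

DEFINITION 3.1. Let $\alpha\geqslant0$.

(1) $f$ is *invex with modulus* $\alpha$ if, for all $x,y\in K$,

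$$f^\circ(y;\eta(x,y))+\alpha\|\eta(x,y)\|^2\leqslant f(x)-f(y).\tag{3.1}$$

(2) $\partial^cf$ is *invariant monotone with modulus* $\alpha$ if, for all $x,y\in K$,

$$f^\circ(y;\eta(x,y))+f^\circ(x;\eta(y,x))\leqslant-\alpha\big(\|\eta(x,y)\|^2+\|\eta(y,x)\|^2\big).\tag{3.2}$$

(3) $f$ is *preinvex with modulus* $\alpha$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$f(y+\lambda\eta(x,y))\leqslant\lambda f(x)+(1-\lambda)f(y)-\alpha\lambda(1-\lambda)\|\eta(x,y)\|^2.\tag{3.3}$$

In [JZ], the first two inequalities are written for arbitrary Clarke subgradients in place of $f^\circ$. By (2.1), the two formulations are equivalent. The plain notions correspond to $\alpha=0$, and the *strong* ones to the existence of a modulus $\alpha>0$.

ASSUMPTION A. *For all $x,y\in K$, one has $f(y+\eta(x,y))\leqslant f(x)$.*

ASSUMPTION C. *For all $x,y\in K$ and $\lambda\in[0,1]$,*

$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\tag{C1}$$

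$$\eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).\tag{C2}$$

The conclusion of the next lemma is known under the whole of Assumption C. It appears in Yang et al. (2003), with a gap pointed out by Zălinescu (2012), and it is derived from (C1) and (C2) in [JZ, (4.9)–(4.10)]. We need only (C1).

LEMMA 3.1. *Assume* (C1) *and let $x,y\in K$. Then $\eta(p,q)=p-q$ for all $p,q\in[y,y+\eta(x,y)]$.*

*Proof.* Identity (C1) says that, for $a,b\in K$,

$$c\in[b,b+\eta(a,b)]\ \Longrightarrow\ \eta(b,c)=b-c.$$

Name the two points so that $q\in[y,p]$, and apply this rule three times:

$$\begin{aligned}
p\in[y,y+\eta(x,y)]\quad&\text{gives}\quad\eta(y,p)=y-p;\\
q\in[p,y]=[p,p+\eta(y,p)]\quad&\text{gives}\quad\eta(p,q)=p-q;\\
p\in[q,p]=[q,q+\eta(p,q)]\quad&\text{gives}\quad\eta(q,p)=q-p.
\end{aligned}$$

The last two lines cover both orders of the points. □

THEOREM 3.1. *Suppose that Assumption A and* (C1) *hold and that $\eta$ is continuous in its second argument. For each $\alpha\geqslant0$, the following are equivalent:*

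(1) *$f$ is invex with modulus $\alpha$.*

(2) *$\partial^cf$ is invariant monotone with modulus $\alpha$.*

(3) *$f$ is preinvex with modulus $\alpha$.*

*Proof.* (1) ⇒ (2). Add the inequalities (3.1) for the pairs $(x,y)$ and $(y,x)$.

(2) ⇒ (3). Fix $x,y\in K$ and $\lambda\in[0,1]$. Put $d=\eta(x,y)$, $z=y+\lambda d$, and

$$p_t=z+t(1-\lambda)d,\qquad q_t=z-t\lambda d\qquad(0\leqslant t\leqslant1).\tag{3.4}$$

These points lie in $[y,y+d]$, so $\eta(p_t,q_t)=td=-\eta(q_t,p_t)$ by Lemma 3.1. Consider the continuous function

$$g(t)=\lambda f(p_t)+(1-\lambda)f(q_t)-\alpha\lambda(1-\lambda)t^2\|d\|^2.$$

Since $p_{t-h}=p_t-h(1-\lambda)d$ and $q_{t-h}=q_t+h\lambda d$, inequality (2.2) gives, for $0<t\leqslant1$,

$$Dg(t)\leqslant\lambda(1-\lambda)\big[f^\circ(p_t;-d)+f^\circ(q_t;d)+2\alpha t\|d\|^2\big]\leqslant0.$$

The last step is (3.2) for the pair $(p_t,q_t)$, divided by $t$. By Lemma 2.1,

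$$f(z)=g(0)\leqslant g(1)=\lambda f(y+d)+(1-\lambda)f(y)-\alpha\lambda(1-\lambda)\|d\|^2.$$

Assumption A gives $f(y+d)\leqslant f(x)$, and (3.3) follows.

(3) ⇒ (1). Fix $x,y\in K$, and let $f$ be $L$-Lipschitz near $y$. Since $\eta(x,z)\to\eta(x,y)$ as $z\to y$, for $z$ near $y$ and small $t>0$ we have

$$\begin{aligned}
\frac{f(z+t\eta(x,y))-f(z)}{t}&\leqslant\frac{f(z+t\eta(x,z))-f(z)}{t}+L\|\eta(x,y)-\eta(x,z)\|\\
&\leqslant f(x)-f(z)-\alpha(1-t)\|\eta(x,z)\|^2+L\|\eta(x,y)-\eta(x,z)\|.
\end{aligned}$$

Taking the upper limit as $z\to y$ and $t\downarrow0$ yields (3.1). □

REMARK 3.1. The cases $\alpha=0$ and $\alpha>0$ together give the whole of [JZ, Theorem 3.2]. In addition, (C2) is not assumed, and the modulus $\alpha$ is preserved where the argument of [JZ] gives $\alpha/2$. Continuity of $\eta$ enters only in (3) ⇒ (1).

REMARK 3.2. The arguments for (1) ⇒ (2) and (3) ⇒ (1) are those of [JZ, Lemmas 3.1 and 3.3]. The simplification lies in (2) ⇒ (3) and in the proof of Lemma 3.1. Restriction to a segment is a standard device in convex analysis; for its use with preinvex functions under Assumption C, see Yang (2014). Matos Ascona et al. (2026) use Dini derivatives to avoid a similar loss of modulus for strongly quasiconvex functions.

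## 4. Invexity and Strict Invexity without Continuity of $\eta$

In [JZ, Theorem 3.1], invexity is deduced from monotonicity without continuity of $\eta$, and a strict version is stated too. To treat this situation we keep one end of the segment fixed.

DEFINITION 4.1. We call $f$ *strictly invex* if (3.1) holds strictly, with $\alpha=0$, whenever $x\ne y$. *Strict invariant monotonicity* of $\partial^cf$ is defined from (3.2) in the same way.

REMARK 4.1. If in Lemma 2.1 we also have $Dg(1)<0$, then $g(0)\leqslant g(1-h)<g(1)$ for small $h>0$.

THEOREM 4.1. *Suppose that Assumption A and* (C1) *hold.*

(a) *If $\partial^cf$ is invariant monotone with modulus $\alpha\geqslant0$, then $f$ is invex with modulus $\alpha$.*

(b) *If $\partial^cf$ is strictly invariant monotone and $\eta(x,y)\ne0$ whenever $x\ne y$, then $f$ is strictly invex.*

*Proof.* Fix $x,y\in K$. Put $d=\eta(x,y)$ and $g(t)=f(y+td)-tf^\circ(y;d)-\alpha t^2\|d\|^2$. By (2.2), Lemma 3.1 and (3.2) for the pair $(y+td,y)$,

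$$Dg(t)\leqslant f^\circ(y+td;-d)+f^\circ(y;d)+2\alpha t\|d\|^2\leqslant0\qquad(0<t\leqslant1).$$

Thus $g(0)\leqslant g(1)$, which together with Assumption A gives (3.1). For (b), take $\alpha=0$ and $x\ne y$. Then $y+d\ne y$, so $Dg(1)<0$ and Remark 4.1 applies. □

The restriction on $\eta$ in (b) is absent from [JZ, Theorem 3.1], but it cannot simply be omitted. The following example adapts a piecewise map of Yang et al. (2005), as corrected by Zălinescu (2012).

EXAMPLE 4.1. Let $K=X=\mathbb R$, $f(x)=x^2$ and $\eta(x,y)=r(x,y)-y$, where

$$r(x,y)=\begin{cases}x,&xy\geqslant0,\\-x,&y<0<x,\\-x/2,&x<0<y.\end{cases}$$

Every $w\in[y,r(x,y)]$ satisfies $yw\geqslant0$ and $r(x,w)=r(x,y)$. These two facts give (C1) and (C2), respectively. Assumption A holds because $|r(x,y)|\leqslant|x|$. Moreover,

$$f(x)-f(y)-f'(y)\eta(x,y)=x^2-r(x,y)^2+\eta(x,y)^2.$$

The right side is always non-negative, and it is positive when $x<y$. Adding the identities for $(x,y)$ and $(y,x)$ shows that $\partial^cf$ is strictly invariant monotone. However, $\eta(1,-1)=0$ and $f(1)=f(-1)$, so $f$ is not strictly invex.

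This example does not affect [JZ, Theorem 3.2], which has no strict case.

## 5. Invariant Quasimonotonicity and Pseudomonotonicity

We finally apply the two lemmas to the weaker forms of monotonicity. As before, (2.1) lets us write the definitions of [JZ] in terms of $f^\circ$.

DEFINITION 5.1. The map $\partial^cf$ is *invariant quasimonotone* if $f^\circ(y;\eta(x,y))$ and $f^\circ(x;\eta(y,x))$ are never both positive. The function $f$ is *prequasiinvex* if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$f(y+\lambda\eta(x,y))\leqslant\max\{f(x),f(y)\}.\tag{5.1}$$

THEOREM 5.1. *Assume* (C1), *and assume* (5.1) *for $\lambda=1$ and all $x,y\in K$. If $\partial^cf$ is invariant quasimonotone, then $f$ is prequasiinvex.*

*Proof.* Suppose that (5.1) fails for some $x,y,\lambda$. In the notation of (3.4), we then have $f(p_0)>f(p_1)$ and $f(q_0)>f(q_1)$. By Lemma 2.1 and (2.2), there are $s,t\in(0,1]$ with $f^\circ(p_s;-d)>0$ and $f^\circ(q_t;d)>0$. By Lemma 3.1, $\eta(p_s,q_t)=-\eta(q_t,p_s)$ is a positive multiple of $d$. This contradicts invariant quasimonotonicity. □

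DEFINITION 5.2. Let $\alpha\geqslant0$, and consider the pairs $x,y\in K$ with $f^\circ(y;\eta(x,y))\geqslant0$.

(1) $\partial^cf$ is *invariant pseudomonotone with modulus* $\alpha$ if $f^\circ(x;\eta(y,x))\leqslant-\alpha\|\eta(x,y)\|^2$ for all such pairs.

(2) $f$ is *pseudoinvex with modulus* $\alpha$ if $f(x)\geqslant f(y)+\alpha\|\eta(x,y)\|^2$ for all such pairs.

The *strict* versions ask for strict inequality, with $\alpha=0$, for all such pairs with $x\ne y$.

THEOREM 5.2. *Suppose that Assumption A and* (C1) *hold.*

(a) *If $\partial^cf$ is invariant pseudomonotone with modulus $\alpha\geqslant0$, then $f$ is pseudoinvex with modulus $\alpha/2$.*

(b) *If $\partial^cf$ is strictly invariant pseudomonotone and $\eta(x,y)\ne0$ whenever $x\ne y$, then $f$ is strictly pseudoinvex.*

*Proof.* Let $d=\eta(x,y)$ satisfy $f^\circ(y;d)\geqslant0$. Lemma 3.1 and the hypothesis for the pair $(y+td,y)$ give $f^\circ(y+td;-d)\leqslant-\alpha t\|d\|^2$ for $0<t\leqslant1$. Hence Lemma 2.1 applies to $g(t)=f(y+td)-\frac\alpha2t^2\|d\|^2$, and

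$$f(y)=g(0)\leqslant g(1)\leqslant f(x)-\tfrac\alpha2\|d\|^2$$

by Assumption A. For (b), take $\alpha=0$ and $x\ne y$. Then $d\ne0$, so $Dg(1)<0$ and Remark 4.1 applies. □

REMARK 5.1. Theorem 5.1 gives the implication (2) ⇒ (3) of [JZ, Theorem 4.1]. Theorem 5.2(a) gives [JZ, Theorems 5.1 and 5.3], with $\alpha/2$ in place of the constant $\alpha/4$ obtained there. Part (b) corresponds to [JZ, Theorem 5.2], which fails without some additional hypothesis: in Example 4.1, $\partial^cf$ is strictly invariant pseudomonotone, while $f$ is not strictly pseudoinvex.
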